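# ASYMPTOTIC NORMALITY OF REGRESSION QUANTILES FOR SINGLE INDEX MODELS UP TO PROPORTIONAL DIMENSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Linear quantile regression can estimate the direction of a single index model without estimating its link. Existing distribution theory for general designs keeps the number $p$ of fitted covariates below $n^{1/2}$. We obtain limit laws for individual coefficients of order $p^{-1/2}$ or smaller over the whole range up to $p\asymp n$, with no smoothing of the check loss and no moment condition on the response. When $p=o(n)$, the classical Bahadur representation holds for such a coefficient if its covariate has a linear regression on the others. When $p/n$ has a positive limit and the covariates are independent and sub-Gaussian, any fixed set of such coefficients has the same limit as under a Gaussian design. The limit is normal without a penalty and soft-thresholded normal with the LASSO penalty, in which case $p$ may exceed $n$. One additional fit gives a consistent standard error in both regimes. For skewed covariates, which violate the linearity condition, we show that $p\gg n^{1/2}$ is the sharp condition for the coefficients to be centered at a multiple of an evenly spread index.

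*Key words and phrases:* Bahadur representation, penalized quantile regression, proportional asymptotics, regression rank scores, single index models, universality.

## 1. Introduction

Let $Y$ be a response and $\mathbf x=(X_1,\ldots,X_p)^{\rm T}$ a covariate vector. The conditional distribution-based single index model is
$$F(y\mid\mathbf x)=F(y\mid t),\qquad t=\mathbf x^{\rm T}\boldsymbol\beta, \tag{1.1}$$
with $F$ unknown. Under a linearity condition on $E(\mathbf x\mid t)$, the population slope of a convex linear fit is proportional to $\boldsymbol\beta$ (Li and Duan (1989)). Zhong, Zhu, Li, and Cui (2016) used this fact to select variables by penalized linear quantile regression. Their approach avoids the nonconvex fit of the link required by, for example, Zhang, Lian, and Yu (2020).

Their work leaves two questions. The first, which they pose, is whether the estimator is asymptotically normal when the number of important covariates diverges. Under the oracle property, this concerns an ordinary regression quantile with many covariates and a misspecified link. The second is whether high dimension can replace the linearity condition, as they argue by appeal to Hall and Li (1993). For inference, that approximation must be accurate to $o(n^{-1/2})$.

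Welsh (1989) and He and Shao (2000) proved normality of regression quantiles when $p^3=o(n)$, up to logarithms. He et al. (2023) reached $p^{8/3}=o(n)$ by smoothing the loss. These results cover general designs and contrasts, but stop short of $n^{1/2}$. For least squares, $p\asymp n$ is allowed by Cattaneo, Jansson, and Newey (2018).

For other losses with $p\asymp n$, Gaussian designs are well understood; see El Karoui et al. (2013), Thrampoulidis, Abbasi, and Hassibi (2018) and, for single index models, Bellec (2025). For non-Gaussian designs, the coordinatewise results of El Karoui (2018), Lei, Bickel, and El Karoui (2018) and Han (2025) need a smooth loss. Montanari and Saeed (2022) and Han and Shen (2023) established universality of risks and of averages over coordinates, which do not determine the law of a given coefficient. The check loss is neither smooth nor strictly convex, and the fit interpolates about $p$ observations, so the usual expansions are unavailable.

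We avoid expanding the estimator. Its distribution function is determined by the sign of a score. We condition on everything that determines the rank scores, and the score then becomes a sum of independent variables, whatever the dimension. This reduces a central limit theorem for one coefficient to a law of large numbers for three averages, with no rate required.

We use this device to prove a Bahadur representation for $p=o(n)$ and a universal limit law for $p\asymp n$. To our knowledge, the latter is the first limit theorem for prescribed coefficients of a quantile regression in that regime with general independent covariates. We also find that the Hall–Li approximation becomes accurate enough for inference when $p\gg n^{1/2}$, a range that earlier theory does not reach.

Section 2 describes the device and a standard error. Sections 3 and 4 treat $p=o(n)$ and $p\asymp n$. Section 5 discusses the limits of the results. All proofs are in the Appendix.

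## 2. Rank Scores and Reverse Regression

### 2.1. The methodology

Let $(\mathbf x_i,Y_i)$, $i=1,\ldots,n$, be a random sample from (1.1). The law of $\mathbf x$ and the vector $\boldsymbol\beta$ may depend on $n$, while $F$ and $\tau\in(0,1)$ are fixed. Write $\rho'(r)=\tau-I(r<0)$ and $\rho(r)=r\rho'(r)$.

Suppose $X_1$ is the covariate of interest. Put $\mathbf w=(1,X_2,\ldots,X_p)^{\rm T}$ and $\xi=X_1-E(X_1\mid\mathbf w)$, so that $t=t_0+\beta_1\xi$ with $t_0$ a function of $\mathbf w$. For a finite convex penalty $P\ge0$ that does not involve the intercept, define
$$V(\mathbf y)=\min_{\mathbf b}\Big\{\sum_{i=1}^n\rho(y_i-\mathbf w_i^{\rm T}\mathbf b)+P(\mathbf b)\Big\},\qquad \widehat\theta\in\mathop{\rm argmin}_\theta V(\mathbf Y-\theta\boldsymbol\xi). \tag{2.1}$$
We assume that the minima are attained. Any measurable choice of minimizers and subgradients is allowed. If $P=0$ and $E(X_1\mid\mathbf w)$ is linear, then $\widehat\theta$ is the ordinary regression quantile coefficient $\widehat\beta_1$, and $\xi$ need not be known.

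The function $V$ is convex. Its subgradients $\boldsymbol\psi\in[\tau-1,\tau]^n$ are, for $P=0$, the centered regression rank scores of Gutenbrunner and Jurečková (1992). For fixed $\theta$, let $\mathbf Y'=\mathbf Y-\theta\boldsymbol\xi$, choose $\boldsymbol\psi\in\partial V(\mathbf Y')$ as a function of $\mathbf Y'$ and the $\mathbf w_i$, and put $S(\theta)=\boldsymbol\xi^{\rm T}\boldsymbol\psi$. By convexity,
$$S(\theta)<0\ \Rightarrow\ \widehat\theta\le\theta,\qquad S(\theta)>0\ \Rightarrow\ \widehat\theta\ge\theta. \tag{2.2}$$
Given all the pairs $(Y_i',\mathbf w_i)$, the vector $\boldsymbol\psi$ is fixed and the $\xi_i$ are independent. We therefore need only the reverse regression of $\xi$ on $(Y',\mathbf w)$.

The inversion (2.2) is that of Hodges and Lehmann (1963). Treating one covariate as the only source of randomness is the idea behind randomization tests (Candès et al. (2018)). Here we apply it after shifting the response.

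For the standard error, draw independent $N(0,1)$ variables $\zeta_i$ and take $\epsilon_n\to0$ with $n^{1/2}\epsilon_n\to\infty$. With $\widetilde{\boldsymbol\psi}\in\partial V(\mathbf Y+\epsilon_n\boldsymbol\zeta)$ chosen in the same way, set
$$\widehat\sigma^2=n^{-1}\|\widetilde{\boldsymbol\psi}\|^2,\qquad \widehat\kappa=(n\epsilon_n)^{-1}\boldsymbol\zeta^{\rm T}\widetilde{\boldsymbol\psi}. \tag{2.3}$$
Ye (1998) used a similar perturbation to estimate degrees of freedom.

### 2.2. Asymptotic normality

We use the following conditions, in which $A\ge1$ is a constant.

(C1) $F(\cdot\mid t)$ has a density $f(y\mid t)$ that is positive and continuously differentiable on $\mathbb R^2$. With $\boldsymbol\ell=(\ell_y,\ell_t)=\nabla\log f$,
$$\sup_y\|\nabla f(y\mid t)\|+\int\|\boldsymbol\ell(y,t)\|^4f(y\mid t)\,dy\le Ae^{A|t|}.$$

(C2) $E\xi^2=1$, $E\{\exp(\xi^2/A)\mid\mathbf w\}\le2$ and $E\exp(t^2/A)\le2$.

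(C3) $E(\xi^2\mid\mathbf w)=1$.

(C4) Every nontrivial linear combination $L$ of $1,X_1,\ldots,X_p$ has $EL^2>0$ and $E\exp\{L^2/(A\,EL^2)\}\le2$.

Condition (C1) holds for $Y=g(t)+s(t)\varepsilon$ with normal or Cauchy $\varepsilon$, if $g'$, $s'$ and $1/s$ are continuous and grow at most exponentially. In (C2), $E\xi^2=1$ only fixes the scale of $X_1$. All the conditions allow discrete covariates.

**Lemma 1.** *Suppose (C1) and (C2) hold and $\omega=|\theta|+|\beta_1|\to0$. Let $m=E(\xi\mid Y',\mathbf w)$. Then $Em^4=O(\omega^4)$. If (C3) also holds, then*
$$E|m-\theta\ell_y(Y,t)-\beta_1\ell_t(Y,t)|=o(\omega),\qquad E|{\rm var}(\xi\mid Y',\mathbf w)-1|\to0.$$
*The same holds when $\xi$, $\theta$ and $\beta_1$ are vectors of fixed length, with the identity matrix in place of $1$.*

We call the rank scores *stable* if there are bounded deterministic sequences $\sigma_n,\kappa_n,\alpha_n$, the first two positive and bounded away from zero, with the following property. Whenever $\|\mathbf y-\mathbf Y\|_1=o_p(n)$ and $\boldsymbol\psi\in\partial V(\mathbf y)$,
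$$\frac1n\sum_{i=1}^n\big(\psi_i^2,\ -\psi_i\ell_y(Y_i,t_i),\ \psi_i\ell_t(Y_i,t_i)\big)=(\sigma_n^2,\kappa_n,\alpha_n)+o_p(1). \tag{2.4}$$

**Theorem 1.** *Suppose (C1)–(C3) hold and the rank scores are stable. Then $\widehat\sigma-\sigma_n$ and $\widehat\kappa-\kappa_n$ are $o_p(1)$. If also $\beta_1=O(n^{-1/2})$, then*
$$n^{1/2}\,\frac{\widehat\kappa}{\widehat\sigma}\Big(\widehat\theta-\frac{\alpha_n}{\kappa_n}\beta_1\Big)\to_d N(0,1).$$

Theorem 1 places no restriction on $p$. Consistency of the fitted values, at any rate, is enough for stability.

**Corollary 1.** *Suppose (C1) and (C2) hold, and let $\widehat{\mathbf b}$ attain $V(\mathbf Y)$.*

*(i) Suppose $n^{-1}\sum_i\min\{|\mathbf w_i^{\rm T}\widehat{\mathbf b}-z(\mathbf w_i)|,1\}=o_p(1)$ for some tight sequence $z=z(\mathbf w)$. Then the rank scores are stable, with $\sigma_n^2=\tau(1-\tau)$, $\kappa_n=Ef(z\mid t)$ and $\alpha_n=-E\,\partial_tF(z\mid t)$.*

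*(ii) Suppose the covariates are standardized and satisfy (C4). Let $\mathbf b^\circ$ be the population regression quantile of $Y$ on $\mathbf w$, and let $P(\mathbf b)=n\lambda_n\|\mathbf b\|_1$, where the norm omits the intercept. Then (i) applies if $\lambda_n\gg(\log p/n)^{1/2}$ and $\lambda_n\|\mathbf b^\circ\|_1\to0$.*

If $\mathbf b^\circ$ has bounded norm and $q$ nonzero entries, such a $\lambda_n$ exists when $q\log p=o(n)$. Post-selection methods need at least $q\log p=o(n^{1/2})$ (Belloni, Chernozhukov, and Kato (2019)), although they do not need to know $E(X_1\mid\mathbf w)$. Javanmard and Montanari (2018) found a similar gain for least squares with a known Gaussian design.

## 3. Regression Quantiles with $p=o(n)$

### 3.1. The Bahadur representation

Let $P=0$, and let $(u^*,\boldsymbol\beta^*)$ minimize $E\{\rho(Y-u-\mathbf x^{\rm T}\mathbf b)-\rho(Y)\}$. Put $z^*=u^*+\mathbf x^{\rm T}\boldsymbol\beta^*$ and $e=Y-z^*$. When $p$ covariates share the index, a typical coefficient has order $p^{-1/2}$, which is larger than Theorem 1 allows. The next result covers such coefficients.

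**Theorem 2** (Bahadur Representation)**.** *Suppose (C1), (C2) and (C4) hold, $E(X_1\mid\mathbf w)$ is linear, $p\to\infty$, $p/n\to0$ and $\beta_1=O(p^{-1/2})$. Then*
$$n^{1/2}(\widehat\beta_1-\beta_1^*)=\frac{n^{-1/2}\sum_{i=1}^n\xi_i\rho'(e_i)}{E\{\xi^2f(z^*\mid t)\}}+o_p(1). \tag{3.1}$$
*If (C3) also holds, then $n^{1/2}\widehat\kappa(\widehat\beta_1-\beta_1^*)/\widehat\sigma\to_dN(0,1)$.*

Any fixed set of such coefficients is therefore jointly asymptotically normal. Apart from (C4), the dependence among the other covariates is unrestricted. With $p$ taken as the number of active covariates, Theorem 2 applies to the oracle estimator of Zhong, Zhu, Li, and Cui (2016). It then applies to any SCAD or MCP estimator that equals the oracle estimator with probability tending to one.

### 3.2. Centering without the linearity condition

Under the linearity condition, $\boldsymbol\beta^*$ is proportional to $\boldsymbol\beta$. That condition generally fails for the following designs.

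(C5) The $X_j$ are independent with mean zero and variance one, $E\exp(X_j^2/A)\le2$, and $\|\boldsymbol\beta\|=1$.

After enlarging $A$, (C5) implies (C2)–(C4) for every covariate. In limiting quantities, $(T,Y)$ denotes a pair with $T\sim N(0,1)$ and $Y\mid T\sim F(\cdot\mid T)$. Let $u_0+\mu_0T$ be the population regression quantile of $Y$ on $T$, and put
$$\nu_0=\frac{E\{(T^2-1)\rho'(Y-u_0-\mu_0T)\}}{2Ef(u_0+\mu_0T\mid T)}.$$

**Proposition 1.** *Suppose (C1) and (C5) hold and $\max_j|\beta_j|\to0$. Suppose the partial derivatives of $F(y\mid t)$ up to order three are continuous and bounded by $Ae^{A|t|}$. Then there are $\mu_n\to\mu_0$ and $\nu_n\to\nu_0$ such that, uniformly in $j$,*
$$\beta_j^*=\mu_n\beta_j+\nu_nE(X_j^3)\beta_j^2+O(|\beta_j|^3).$$

Suppose now that $|\beta_j|=p^{-1/2}$ for all $j$. If $n^{1/2}\ll p\ll n$, Theorem 2 holds with $\mu_n\beta_j$ in place of $\beta_j^*$.

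The lower limit cannot be relaxed. Assume that $\nu_0\ne0$, that the covariates have a common nonzero third moment, and that $\beta_1=-\beta_2$. Centering at any multiple of $\boldsymbol\beta$ requires $n^{1/2}(\beta_1^*+\beta_2^*)\to0$, and this quantity has exact order $n^{1/2}/p$.

## 4. Regularized Regression Quantiles with $p\asymp n$

### 4.1. The limiting equations

Fix $k\ge1$ and $\lambda\ge0$, and label the covariates of interest $1,\ldots,k$. Let $(\widehat u,\widehat{\boldsymbol\beta})$ minimize
$$\sum_{i=1}^n\rho(Y_i-u-\mathbf x_i^{\rm T}\mathbf b)+n^{1/2}\sum_{j=1}^p\lambda_j|b_j|, \tag{4.1}$$
where $\lambda_j=\lambda$ for $j>k$, and $\lambda_j\in\{0,\lambda\}$ for $j\le k$.

(C6) $p/n\to\delta\in(0,\infty)$, with $\delta<1$ if $\lambda=0$. The empirical distribution of the $n^{1/2}\beta_j$ converges, weakly and in second moment, to the law of a variable $B$.

Condition (C6) imposes no sparsity. Let $Z$ and $H$ be standard normal, with $(T,Y)$, $Z$, $H$ and $B$ independent. Let $\Pi$ be the projection onto $[\tau-1,\tau]$, and let ${\rm soft}(x;\lambda)={\rm sgn}(x)(|x|-\lambda)_+$. Put
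$$\Psi=\Pi\Big(\frac{Y-u-\mu T+rZ}{\gamma}\Big),\qquad a=\frac{{\rm soft}(\alpha B+\sigma H;\lambda)}{\kappa},$$
and consider the equations
$$\begin{gathered}E\Psi=0,\quad \sigma^2=E\Psi^2,\quad \kappa r=E(\Psi Z),\quad \alpha=E(\Psi T)+\kappa\mu,\\ \mu=\delta E(aB),\quad \mu^2+r^2=\delta Ea^2,\quad \gamma\sigma=\delta E(aH).\end{gathered} \tag{4.2}$$
Systems of this form are familiar from the Gaussian theory.

### 4.2. Universality

**Theorem 3** (Universality)**.** *Suppose (C1), (C5) and (C6) hold. Then (4.2) has a solution with $r,\gamma,\sigma,\kappa>0$, and all such solutions share the same $(\sigma,\kappa,\alpha)$. If $n^{1/2}\beta_j\to\bar b_j$ for $j\le k$, then*
$$\big(n^{1/2}\widehat\beta_j\big)_{j\le k}\to_d\Big(\frac{{\rm soft}(\alpha\bar b_j+\sigma H_j;\lambda_j)}{\kappa}\Big)_{j\le k},$$
*where $H_1,\ldots,H_k$ are independent $N(0,1)$. The estimators (2.3), computed with $P(\mathbf b)=n^{1/2}\lambda\|\mathbf b\|_1$, are consistent for $\sigma^2$ and $\kappa$.*

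The limit does not depend on the laws of the $X_j$, which may be skewed, discrete and different from one another. For ordinary regression quantiles, (4.2) gives $\alpha/\kappa=\mu$ and $\sigma^2/\kappa^2=r^2/\delta$, so
$$n^{1/2}(\widehat\beta_j-\mu\beta_j)\to_dN(0,r^2/\delta)\quad\text{for every }\delta\in(0,1).$$
In the linear model with $\tau=1/2$, this is the variance that El Karoui et al. (2013) derived for Gaussian designs.

For $\lambda>0$, leaving $X_1$ unpenalized makes $n^{1/2}\widehat\kappa\widehat\beta_1/\widehat\sigma$ asymptotically standard normal when $\beta_1=0$. This gives a link-free test even when there are more active covariates than observations.

## 5. Discussions

The results have three limits. First, they concern finitely many coordinates of size $O(p^{-1/2})$, and do not cover dominant coefficients or contrasts of many coordinates. Second, the factor $\alpha/\kappa$ can vanish, for instance when $F(y\mid t)$ is even in $t$. The test then keeps its level but has no local power.

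Third, Theorem 3 assumes independent covariates. When $\lambda=0$, equivariance allows $X_{k+1},\ldots,X_p$ to be replaced by any invertible linear transformation of them. It also allows linear combinations of them to be added to $X_1,\ldots,X_k$. For other designs satisfying (C2) and (C3), Theorem 1 reduces the problem to verifying (2.4).

## Appendix: Proof of Theorems

Throughout, $c$ and $C$ denote positive constants that do not depend on $n$. By (C1), $f(y\mid t)+\int\|\nabla f\|\,dy\le Ce^{A|t|}$. By (C2), each exponential moment of $|t_0|+|\xi|$ is bounded, and $Y$ is tight.

### Appendix A. Proofs for Section 2

**Proof of Lemma 1.** Write $E_w$ for expectation given $\mathbf w$. Given $(\xi,\mathbf w)$, the density of $Y'$ is $f_\xi(y)=f(y+\theta\xi\mid t_0+\beta_1\xi)$. With $\bar f=E_wf_\xi$, we have $m\bar f=E_w\{\xi(f_\xi-\bar f)\}$.

Apply $|x^4-y^4|\le2|x-y|(x^3+y^3)$ to the fourth roots of $f_\xi$ and $\bar f$. Hölder's inequality and then Minkowski's inequality give
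$$m^4\bar f\le CE_w\{\xi^4(f_\xi^{1/4}-\bar f^{1/4})^4\}\le CE_w\{(1+\xi^4)(f_\xi^{1/4}-f_0^{1/4})^4\}.$$
Since $\nabla f^{1/4}=\boldsymbol\ell f^{1/4}/4$, (C1) yields
$$\int(f_\xi^{1/4}-f_0^{1/4})^4dy\le C\omega^4\xi^4e^{A(|t_0|+|\xi|)}.$$
Hence $Em^4=O(\omega^4)$.

Under (C3), Taylor's theorem gives, uniformly for $(y,t_0)$ in compact sets,
$$\bar f=f_0+o(1),\quad E_w(\xi^2f_\xi)=f_0+o(1),\quad E_w(\xi f_\xi)=(\theta\partial_y+\beta_1\partial_t)f(y\mid t_0)+o(\omega).$$
Now $f_0$ is bounded below on compact sets, $(Y',t_0)$ is tight, and $(Y',t_0)-(Y,t)\to0$ in probability. The remaining two claims therefore hold in probability, and the fourth-moment bounds give them in mean. The argument is unchanged for vectors. $\square$

**Proof of Theorem 1.** Apply Lemma 1 with $(\xi,\mathbf w,\theta,\beta_1)$ replaced by $(\zeta,\mathbf x,-\epsilon_n,0)$. Conditioning on the perturbed responses and the covariates gives
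$$\widehat\kappa=\frac1{n\epsilon_n}\sum_im_i\widetilde\psi_i+O_p\Big(\frac1{n^{1/2}\epsilon_n}\Big)=-\frac1n\sum_i\widetilde\psi_i\ell_y(Y_i,t_i)+o_p(1).$$
The first claim follows from (2.4).

Next take $\theta=sn^{-1/2}$ with $s$ fixed, and condition on all the $(Y_i',\mathbf w_i)$. By Lemma 1 and (2.4), $n^{-1/2}S(\theta)$ has conditional mean $n^{1/2}\beta_1\alpha_n-s\kappa_n+o_p(1)$ and conditional variance $\sigma_n^2+o_p(1)$. The conditional third absolute moments of its summands add up to $O_p(n^{-1/2})$. By the Berry–Esseen theorem,
$$\sigma_n^{-1}\{n^{-1/2}S(\theta)+s\kappa_n-n^{1/2}\beta_1\alpha_n\}\to_dN(0,1). \tag{A.1}$$
Pass to a subsequence along which the constants converge, and apply (2.2) for each $s$. $\square$

**Lemma A.1.** *Assume (C1), (C2) and (C4). Consider $\mathcal R(L)=E\{\rho(Y-L)-\rho(Y)\}$ on the linear forms $L$ in $(1,\mathbf x)$, with the $L_2$ norm. Its minimizer over any subspace has norm at most $C$. On bounded sets, its Hessian lies between $cI$ and $CI$.*

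**Proof.** For every $M>0$,
$$\rho(y-z)-\rho(y)\ge\min(\tau,1-\tau)|z|-2M-2|z|I(|y|>M). \tag{A.2}$$
By (C4), $E|L|\ge c\|L\|$. Taking $M$ large gives $\mathcal R(L)\ge c\|L\|-2M$, which proves the first claim.

The Hessian in a unit direction $L'$ is $E\{f(L\mid t)L'^2\}$. It is bounded above by the Cauchy–Schwarz inequality. It is bounded below because $EL'^4\le C$, and because $f(L\mid t)$ is bounded below outside an event of arbitrarily small probability. $\square$

**Proof of Corollary 1.** (i) Let $\mathbf r$ be the residual vector of $\widehat{\mathbf b}$, and let $\boldsymbol\psi\in\partial V(\mathbf y)$. As $V$ is $1$-Lipschitz in the $\ell_1$ norm,
$$P(\widehat{\mathbf b})\ge V(\mathbf Y-\mathbf r)\ge V(\mathbf Y)-\boldsymbol\psi^{\rm T}\mathbf r-2\|\mathbf y-\mathbf Y\|_1.$$
Hence $\sum_i|r_i||\psi_i-\rho'(r_i)|=o_p(n)$. The variable $Y-z$ has a bounded density, so $\sum_i|\psi_i-\rho'(Y_i-z_i)|=o_p(n)$.

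The law of large numbers now gives $\kappa_n$ and $\alpha_n$. Since $\sum_i\psi_i=0$, we also have $\Pr(Y<z)\to\tau$, which gives $\sigma_n^2$.

(ii) For small $\eta>0$, consider the convex set on which $\|\mathbf w^{\rm T}(\mathbf b-\mathbf b^\circ)\|_{L_2}\le\eta$ and $\lambda_n\|\mathbf b-\mathbf b^\circ\|_1\le\eta$. Take the sample means of $\rho(Y-\mathbf w^{\rm T}\mathbf b)-\rho(Y-\mathbf w^{\rm T}\mathbf b^\circ)$ and of $|\mathbf w^{\rm T}(\mathbf b-\mathbf b^\circ)|$. By symmetrization and contraction, they are within
$$O_p\{\lambda_n^{-1}(\log p/n)^{1/2}+n^{-1/2}\}=o_p(1)$$
of their expectations, uniformly on this set.

On the boundary of the set, the penalized population criterion exceeds its value at $\mathbf b^\circ$ by at least $\min(c\eta^2,\eta)-2\lambda_n\|\mathbf b^\circ\|_1$, by Lemma A.1. By convexity, $\widehat{\mathbf b}$ lies in the set with probability tending to one. Thus (i) applies with $z=\mathbf w^{\rm T}\mathbf b^\circ$. $\square$

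### Appendix B. Proof of Theorem 2

By equivariance, assume $X_1=\xi$ and $E(\mathbf w\mathbf w^{\rm T})=I$. Write $z^*=z_0+\beta_1^*\xi$, with $z_0$ linear in $\mathbf w$.

The first-order condition is $E\{\xi F(z^*\mid t)\}=0$. Replacing $t$ by $t_0$ changes the left side by $O(|\beta_1|)$, and
$$E\{\xi F(z^*\mid t_0)\}=\beta_1^*E\Big\{\xi^2\int_0^1f(z_0+x\beta_1^*\xi\mid t_0)\,dx\Big\}.$$
The last expectation is bounded below, as in Lemma A.1. Therefore
$$|\beta_1^*|\le C|\beta_1|. \tag{B.1}$$

Fix $s$ and put $\theta=\beta_1^*+sn^{-1/2}$, so that $\omega=O(p^{-1/2})$. Let $z_0+\mathbf w^{\rm T}\widehat{\mathbf d}$ be the sample regression quantile of $Y'$ on $\mathbf w$. The population criterion in $\mathbf d$ has gradient of norm $O(n^{-1/2})$ at zero and is strongly convex on the unit ball. By contraction, the centered sample criterion is $O_p\{x(p/n)^{1/2}\}$ uniformly on the ball of radius $x$. Convexity gives
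$$\|\widehat{\mathbf d}\|=O_p\{(p/n)^{1/2}\}. \tag{B.2}$$

Put $\psi_i^\circ=\rho'(Y_i'-z_{0i})$ and $\Delta(\mathbf d)=I(Y'<z_0)-I(Y'<z_0+\mathbf w^{\rm T}\mathbf d)$. Then $\psi_i-\psi_i^\circ=\Delta_i(\widehat{\mathbf d})$ unless the $i$th residual is zero. Since $Y'$ has a density given $\mathbf w$, almost surely at most $p$ residuals are zero.

In what follows, suprema are over $\|\mathbf d\|\le K(p/n)^{1/2}$ with $K$ fixed. The indicators form a VC class of index $O(p)$, so
$$D_n=\sup_{\mathbf d}n^{-1}\sum_i|\Delta_i(\mathbf d)|=o_p(1).$$
In particular $\|\boldsymbol\psi-\boldsymbol\psi^\circ\|^2=o_p(n)$.

Define
$$\mathbf c=\big[E\{f(z_0\mid t_0)\mathbf w\mathbf w^{\rm T}\}\big]^{-1}E\big\{\xi^2\,(\theta\partial_y+\beta_1\partial_t)f(z_0\mid t_0)\,\mathbf w\big\},\qquad \widetilde m=m-\mathbf c^{\rm T}\mathbf w.$$
Then $\|\mathbf c\|=O(p^{-1/2})$, and $E\widetilde m^4=O(p^{-2})$ by Lemma 1. Because $\sum_i\mathbf w_i\psi_i=\mathbf 0$,
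$$\begin{aligned}S(\theta)&=\sum_i\xi_i\psi_i^\circ+\sum_i(\xi_i-m_i)(\psi_i-\psi_i^\circ)-\sum_i\mathbf c^{\rm T}\mathbf w_i\psi_i^\circ+\sum_i\widetilde m_i(\psi_i-\psi_i^\circ)\\&=:I_1+I_2-I_3+I_4.\end{aligned}$$
Given all the $(Y_i',\mathbf w_i)$, the term $I_2$ has mean zero and variance $o_p(n)$. The mean and standard deviation of $I_3$ are $O\{(n/p)^{1/2}\}$. Both terms are thus $o_p(n^{1/2})$. We split $I_4$ into three parts.

*Zero residuals.* These contribute at most $Cp^{3/4}(\sum_i\widetilde m_i^4)^{1/4}=O_p\{(np)^{1/4}\}=o_p(n^{1/2})$.

*The mean.* As $\Delta(\mathbf d)$ is a function of $(Y',\mathbf w)$,
$$E\{\widetilde m\Delta(\mathbf d)\}=-E\int_0^{\mathbf w^{\rm T}\mathbf d}(\xi-\mathbf c^{\rm T}\mathbf w)f(z_0+x+\theta\xi\mid t_0+\beta_1\xi)\,dx.$$
Expand the term containing the factor $\xi$ to first order, using $E_w\xi=0$. By continuity of $f$ and $\nabla f$ and their exponential bounds, the right side equals
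$$-E\big[\mathbf w^{\rm T}\mathbf d\{\xi^2(\theta\partial_y+\beta_1\partial_t)f(z_0\mid t_0)-\mathbf c^{\rm T}\mathbf wf(z_0\mid t_0)\}\big]+o(p^{-1/2}\|\mathbf d\|).$$
The first term vanishes by the choice of $\mathbf c$. Hence $n\sup_{\mathbf d}|E\{\widetilde m\Delta(\mathbf d)\}|=o(n^{1/2})$.

*The fluctuation.* Let $N_n=(n^{-1}\sum_i\widetilde m_i^4)^{1/4}$. In the empirical $L_2$ norm, the class $\{\widetilde m\Delta(\mathbf d)\}$ has radius at most $N_nD_n^{1/4}$. Its covering number at radius $xN_n$ is at most $(C/x)^{Cp}$ (van der Vaart and Wellner (1996, Theorem 2.6.4)). Symmetrization and Dudley's entropy bound give
$$E\sup_{\mathbf d}\Big|\sum_i\big[\widetilde m_i\Delta_i(\mathbf d)-E\{\widetilde m\Delta(\mathbf d)\}\big]\Big|\le C(np)^{1/2}E(N_nD_n^{1/8})=o(n^{1/2}).$$

Thus $I_4=o_p(n^{1/2})$. Finally, $I_1-\sum_i\xi_i\rho'(e_i)$ has variance $o(n)$ and mean $-sn^{1/2}E\{\xi^2f(z^*\mid t)\}+o(n^{1/2})$. So, for every $s$,
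$$n^{-1/2}S(\beta_1^*+sn^{-1/2})=n^{-1/2}\sum_i\xi_i\rho'(e_i)-sE\{\xi^2f(z^*\mid t)\}+o_p(1).$$
Applying (2.2) on fine finite grids of $s$ proves (3.1).

Under (C3), $E\{\xi^2\rho'(e)^2\}\to\tau(1-\tau)$ and $E\{\xi^2f(z^*\mid t)\}=Ef(z_0\mid t)+o(1)$, because $\beta_1$ and $\beta_1^*$ tend to zero. The argument for (B.2), with $\theta=0$, gives $\|\widehat{\mathbf d}\|=o_p(1)$. By contraction, Corollary 1(i) then applies with $z=z_0$. The first part of Theorem 1 completes the proof. $\square$

### Appendix C. Proof of Proposition 1

Let $g(t,z)=\tau-F(z\mid t)$ and $D_j=\beta_j\partial_t+\beta_j^*\partial_z$. By (B.1), $|\beta_j^*|\le C|\beta_j|$. Taylor expansion in $X_j$, which is independent of the other covariates, gives
$$0=E\{X_jg(t,z^*)\}=E\{D_jg(t,z^*)\}+\tfrac12E(X_j^3)E\{D_j^2g(t,z^*)\}+O(|\beta_j|^3).$$
Put
$$\mu_n=\frac{E\,\partial_tg(t,z^*)}{Ef(z^*\mid t)},\qquad \nu_n=\frac{E(\partial_t+\mu_n\partial_z)^2g(t,z^*)}{2Ef(z^*\mid t)}.$$
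The expansion first gives $\beta_j^*=\mu_n\beta_j+O(\beta_j^2)$. Substituting this into $D_j^2$ gives the stated formula.

It follows that $\|\boldsymbol\beta^*-\mu_n\boldsymbol\beta\|\to0$. Also $t\to_dT$. The equations $Eg(t,z^*)=E\{tg(t,z^*)\}=0$ then show that every limit point of $(u^*,\mu_n)$ equals $(u_0,\mu_0)$. Two Gaussian integrations by parts give $\nu_n\to\nu_0$. $\square$

### Appendix D. Proof of Theorem 3

We first study the limiting problem. The use of a convex program on a Hilbert space follows Bellec and Koriyama (2023). Put $e=Y-u-\mu T+rZ$. For functions $\psi$ of $(T,Y,Z)$ with values in $[\tau-1,\tau]$, and real $\chi$, define
$$\mathcal J(\psi)=E\{\psi e-\rho(Y)\}-\chi\|\psi\|_{L_2},\qquad \Lambda(u,\mu,r,\chi)=\sup_\psi\mathcal J(\psi).$$
Since $\psi Y-\rho(Y)\le0$, with equality at $\psi=\rho'(Y)$, the function $\Lambda$ is finite. It is convex, Lipschitz, even in $r$ and nonincreasing in $\chi$.

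**Lemma D.1.** *(i) If $\chi\ge0$, then $\mathcal J$ has a unique maximizer, and every maximizing sequence converges to it in $L_2$.*

*(ii) The system (4.2) has a solution with $r,\gamma,\sigma,\kappa>0$.*

*(iii) For any such solution, $\Psi$ maximizes $\mathcal J$ at $\chi=\gamma\sigma$. With $v_*=E\{\Psi Y-\rho(Y)\}$,*
$$\mathcal J(\Psi)+\lambda\delta E|a|=v_*,\qquad \kappa=-E(\Psi\ell_y),\qquad\alpha=E(\Psi\ell_t).$$

**Proof.** (i) For $\chi=0$, use $\mathcal J(\rho'(e))-\mathcal J(\psi)=E\{|e||\psi-\rho'(e)|\}$. For $\chi>0$, both terms of $\mathcal J$ are concave and weakly upper semicontinuous, so a maximizer exists. We have
$$-\chi\|\psi\|=\sup_{\gamma>0}\{-\gamma\|\psi\|^2/2-\chi^2/(2\gamma)\}. \tag{D.1}$$
A nonzero maximizer therefore equals $\Pi(e/\gamma)$ with $\gamma\|\Pi(e/\gamma)\|=\chi$. The left side is strictly increasing in $\gamma$, since $e$ is unbounded. There is thus at most one nonzero maximizer, and the convex set of maximizers is a single point.

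A maximizing sequence converges weakly to this point. Both terms of $\mathcal J$ must converge, so the norms converge and the convergence is strong.

(ii) By (i), $\Lambda$ is differentiable wherever $\chi\ge0$. Its gradient is $(-E\psi,-E\psi T,E\psi Z,-\|\psi\|)$, evaluated at the maximizer.

Give the square integrable functions $a(B,H)$ the inner product $\langle a,a'\rangle=\delta E(aa')$. Then $\|B\|=1$, $\|H\|^2=\delta$ and $\langle B,H\rangle=0$. Put $\mu(a)=\langle a,B\rangle$, $r(a)=\|a-\mu(a)B\|$ and $\chi(a)=\langle a,H\rangle$. The function
$$\mathcal F(u,a)=\Lambda\{u,\mu(a),r(a),\chi(a)\}+\lambda\delta E|a|$$
is convex and continuous.

We check that $\mathcal F$ is coercive. Let $\Lambda_0$ be $\Lambda$ with $Y$ replaced by zero. It is nonnegative and positively homogeneous. It is positive when $\chi<(u^2+\mu^2+r^2)^{1/2}$, as is seen by taking $\psi$ to be a small multiple of a truncation of $e$. Resetting $\psi$ to $\rho'(Y)$ on $\{|Y|>M\}$ gives
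$$\Lambda\ge\Lambda_0-M-2\Pr(|Y|>M)^{1/2}\|(u,\mu,r,\chi)\|.$$
On the sphere $u^2+\|a\|^2=1$ we have $|\chi|\le\delta^{1/2}$. If $\delta<1$, then $\Lambda_0\ge c$ there. If $\lambda>0$, then either $\chi\le1/2$ and $\Lambda_0\ge c$, or $\chi>1/2$ and $E|a|\ge c$. Taking $M$ large proves coercivity.

So $\mathcal F$ has a minimizer. Replacing $H$ by $-H$ in $a$ if necessary, we may assume $\chi\ge0$. Let $\psi$ be the corresponding maximizer and put $\sigma=\|\psi\|$. Then $E(\psi Z)\ge0$, and $(u,a)$ also minimizes the convex function
$$-uE\psi-\mu(a)E(\psi T)+r(a)E(\psi Z)-\sigma\chi(a)+\lambda\delta E|a|, \tag{D.2}$$
with $\psi$ held fixed. In particular $E\psi=0$. We rule out two degenerate cases.

- If $\sigma=0$, comparison with small bounded $\psi$ gives $\chi\ge\|e\|>r$. This forces $a\ne0$ and $\delta>1$, so $\lambda>0$. But then (D.2) is minimized only at $a=0$.
- If $r=0$, then $\chi=0$ and $E(\psi Z)=0$. For large $K$, (D.2) is then unbounded below along multiples of $I(H>K)$.

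Hence $\sigma,r>0$ and $\kappa=E(\psi Z)/r>0$. The first-order condition for (D.2) gives $a={\rm soft}(\alpha B+\sigma H;\lambda)/\kappa$, with $\alpha=E(\psi T)+\kappa\mu$. Then $\chi>0$, and $\gamma=\chi/\sigma$ completes the solution.

(iii) The projection inequality gives
$$E\{(\psi-\Psi)e\}\le\gamma E\{(\psi-\Psi)\Psi\}\le\gamma\sigma(\|\psi\|-\sigma),$$
so $\Psi$ is the maximizer. By (4.2),
$$\mathcal J(\Psi)=v_*-\alpha\mu+\kappa(\mu^2+r^2)-\gamma\sigma^2.$$
Since $\lambda|a|=a(\alpha B+\sigma H-\kappa a)$, this equals $v_*-\lambda\delta E|a|$. Integration by parts in $Z$ and in $Y$ gives $\kappa=E\,\partial_y\Psi=-E(\Psi\ell_y)$. Integration by parts in $T$ gives $E(\Psi T)=-\mu\kappa+E(\Psi\ell_t)$. $\square$

Fix a solution of (4.2), and write $\bar u$ for its intercept. Let $Q(u,\mathbf b)$ be the criterion (4.1) with $\lambda_1=\cdots=\lambda_k=0$, minus $\sum_i\rho(Y_i)$. Let $\mathbf X$ be the design matrix. By (C5), $E\|\mathbf X\|^2\le Cn$, and $\|\mathbf X\|\le Cn^{1/2}$ with probability tending to one.

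**Lemma D.2.** *There is a constant $R$ such that, with probability tending to one, every minimizer of $Q$ has norm at most $R$.*

**Proof.** We claim that, with probability tending to one, all unit vectors $(u,\mathbf b)$ satisfy
$$\|u\mathbf 1+\mathbf X\mathbf b\|_1+n^{1/2}\lambda\sum_{j>k}|b_j|\ge cn. \tag{D.3}$$
We split the sphere as in Rudelson and Vershynin (2009). For a fixed unit vector, the Paley–Zygmund inequality shows that the first term exceeds $cn$ with probability at least $1-e^{-cn}$. For small fixed $\eta$, a union bound over a net then covers all vectors whose $\mathbf b$ is within $\eta$ of an $\eta n$-sparse vector.

For any other vector, the entries of $\mathbf b$ outside the $\eta n$ largest have norm at least $\eta$ and are each $O(n^{-1/2})$. If $\lambda>0$, the second term of (D.3) is then at least $cn$.

If $\lambda=0$, the Berry–Esseen theorem gives $\Pr(|u+\mathbf x^{\rm T}\mathbf b|\le x)\le C(x+n^{-1/2})$. For fixed $\epsilon$ and large $n$, it follows that $E\exp(-|u+\mathbf x^{\rm T}\mathbf b|/\epsilon)\le C\epsilon$. Hence
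$$\Pr(\|u\mathbf 1+\mathbf X\mathbf b\|_1\le K\epsilon n)\le(Ce^K\epsilon)^n.$$
An $\epsilon$-net of these vectors has at most $(3/\epsilon)^{p+1}$ points, and passing to it costs at most $C\epsilon n$. Take $K$ larger than this last constant. Since $\delta<1$, a small $\epsilon$ gives (D.3).

By (A.2) with $M$ large, (D.3) implies $Q(u,\mathbf b)\ge cn\|(u,\mathbf b)\|-2Mn$. Since $Q(0,\mathbf 0)=0$, the lemma follows. $\square$

Enlarge $R$ so that $R^2>\bar u^2+\mu^2+r^2$. Put
$$d_j=n^{-2/5}+(1+|\alpha|/\kappa)|\beta_j|,\qquad \mathcal D=\{(u,\mathbf b):\|(u,\mathbf b)\|\le R,\ |b_j|\le d_j\text{ for all }j\}.$$
By (C6), $\|\boldsymbol\beta_{\mathcal S}\|\to0$ uniformly over index sets $\mathcal S$ of size $O(n^{4/5})$. In particular $\sum_jd_j^3\to0$.

Let $Y^M$ be $Y$ clipped to $[-M,M]$. Let $G(\psi,y,t)$ be either $\psi^2$ or $\psi\phi(y,t)$, with $\phi$ bounded and continuous. For $\boldsymbol\psi\in[\tau-1,\tau]^n$, define $\Gamma_n(\boldsymbol\psi)=n^{-1}\sum_iG(\psi_i,Y_i,t_i)$ and
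$$\mathcal H(\boldsymbol\psi,u,\mathbf b)=\frac1n\sum_i\{\psi_i(Y_i^M-u-\mathbf x_i^{\rm T}\mathbf b)-\rho(Y_i^M)\}+\frac{\lambda\|\mathbf b\|_1}{n^{1/2}}.$$
Put
$$L_n=\min_{\mathcal D}\max_{\boldsymbol\psi}\mathcal H,\qquad U_n(\epsilon)=\max_{\boldsymbol\psi}\ \min_{\mathcal D,\ b_1=\cdots=b_k=0}\{\mathcal H+\epsilon\Gamma_n(\boldsymbol\psi)\}.$$

**Lemma D.3.** *For fixed $M$ and real $\epsilon$, $L_n\ge v_*-o_p(1)$ and $U_n(\epsilon)\le\bar U_M(\epsilon)+o_p(1)$. Here the constants $\bar U_M(\epsilon)$ satisfy*
$$\lim_{M\to\infty}\bar U_M(\epsilon)=v_*+\epsilon EG(\Psi,Y,T)+o(\epsilon)\quad\text{as }\epsilon\to0.$$

**Proof.** *Reduction to a Gaussian design.* We use Lindeberg's method on a smoothed max–min, as Han and Shen (2023) do. Write $Y_i=F^{-1}(\upsilon_i\mid t_i)$, with $\upsilon_i$ independent uniforms. We make three approximations, each with an error that can be made arbitrarily small in probability.

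1. The quantities $Y_i^M$, $\rho(Y_i^M)$ and $\phi(Y_i,t_i)$ are bounded and continuous in $t_i$. Convolve them in $t_i$ with a narrow smooth kernel.
2. Replace both index sets by fine nets of cardinality $e^{O(n)}$.
3. Replace the maximum and minimum by log-sum-exp functions at inverse temperature $Kn$, with $K$ large.

For $l\le3$, the $l$th derivative of the resulting function in $X_{ij}$ is at most $Cd_j^l/n$. The same bound holds after composing with a test function that has three bounded derivatives. Replacing the $X_{ij}$ one at a time by standard normals thus changes the expectation by at most $C\sum_jd_j^3\to0$. We may therefore assume that the design is Gaussian.

*Gaussian comparison.* Now $\mathbf X=\mathbf t\boldsymbol\beta^{\rm T}+\mathbf G\mathbf P$, where $\mathbf P=I-\boldsymbol\beta\boldsymbol\beta^{\rm T}$ and $\mathbf G$ is a standard Gaussian matrix independent of $(\mathbf t,\mathbf Y)$.

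We use Gordon's min–max inequality (see Thrampoulidis, Oymak, and Hassibi (2015, Theorem 3)). In a min–max of a continuous function over compact sets, replace the term $-\boldsymbol\psi^{\rm T}\mathbf G\mathbf P\mathbf b$ by
$$\|\mathbf P\mathbf b\|\,\mathbf z^{\rm T}\boldsymbol\psi-\|\boldsymbol\psi\|\,\mathbf h^{\rm T}\mathbf P\mathbf b,$$
where $\mathbf z$ and $\mathbf h$ are independent standard Gaussian vectors. Then the probability that the original value is less than $x$ is at most twice the probability that the new value is at most $x$. No convexity is required.Changing signs gives the corresponding bound for the upper tail of a max–min. It thus suffices to prove both bounds after this replacement. Define
$$\psi_i^*=\Pi\{(Y_i-\bar u-\mu t_i+rz_i)/\gamma\},\qquad b_j^*=\frac{{\rm soft}(\alpha n^{1/2}\beta_j+\sigma h_j;\lambda)}{\kappa n^{1/2}}.$$
By (4.2), (C6) and the law of large numbers,
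$$\big(\boldsymbol\beta^{\rm T}\mathbf b^*,\ \|\mathbf P\mathbf b^*\|,\ n^{-1/2}\mathbf h^{\rm T}\mathbf P\mathbf b^*,\ n^{-1/2}\|\mathbf b^*\|_1\big)\to_p(\mu,\ r,\ \gamma\sigma,\ \delta E|a|).$$

*Lower bound.* Take $\boldsymbol\psi=\boldsymbol\psi^*$. Clipping can only increase $\psi y-\rho(y)$. Uniformly on $\mathcal D$, the objective is therefore at least
$$v_*-(\alpha-\kappa\mu)\boldsymbol\beta^{\rm T}\mathbf b+\kappa r\|\mathbf P\mathbf b\|-n^{-1/2}\sigma\mathbf h^{\rm T}\mathbf b+n^{-1/2}\lambda\|\mathbf b\|_1-o_p(1).$$
By the Cauchy–Schwarz inequality, $r\|\mathbf P\mathbf b\|\ge\mathbf b^{\rm T}\mathbf b^*-\mu\boldsymbol\beta^{\rm T}\mathbf b-o_p(1)$. The display is thus at least
$$v_*+\mathbf b^{\rm T}(\kappa\mathbf b^*-\alpha\boldsymbol\beta-n^{-1/2}\sigma\mathbf h)+n^{-1/2}\lambda\|\mathbf b\|_1-o_p(1).$$
Each entry of the vector in parentheses is at most $n^{-1/2}\lambda$ in absolute value. This gives the bound on $L_n$.

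*Upper bound.* Take $(u,\mathbf b)=(\bar u,\mathbf b^*)$ with the first $k$ slopes set to zero. This point lies in $\mathcal D$ with probability tending to one, and the limits above are unchanged. The max–min is then at most
$$\max_{\boldsymbol\psi}\Big[\frac1n\sum_i\{\psi_i(Y_i^M-\bar u-\mu t_i+rz_i)-\rho(Y_i^M)\}-\frac{\gamma\sigma\|\boldsymbol\psi\|}{n^{1/2}}+\epsilon\Gamma_n(\boldsymbol\psi)\Big]+\lambda\delta E|a|+o_p(1).$$
Insert (D.1), with dummy variable $\gamma'$. For fixed $\gamma'$, the maximum separates into an average of independent, identically distributed terms. These terms are continuous and nonincreasing in $\gamma'$. They are bounded in absolute value by $|\bar u+\mu t_i-rz_i|+C(1+\gamma')$, whatever the value of $M$.

The law of large numbers and dominated convergence apply on finite grids of $\gamma'$, and monotonicity extends them to the supremum. Letting $n\to\infty$ and then $M\to\infty$ gives
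$$\sup_\psi\{\mathcal J(\psi)+\epsilon EG(\psi,Y,T)\}+\lambda\delta E|a|.$$
By Lemma D.1(i) and (iii), this is $v_*+\epsilon EG(\Psi,Y,T)+o(\epsilon)$. $\square$

The next lemma removes the constraints $|b_j|\le d_j$.

**Lemma D.4.** $\min Q\ge nv_*-o_p(n)$.

**Proof.** By Lemma D.2, we may restrict to the ball of radius $R$. There, penalizing the first $k$ slopes changes $Q$ by $O(n^{1/2})$. Clipping the responses changes it by at most $\sum_i|u+\mathbf x_i^{\rm T}\mathbf b|I(|Y_i|>M)$, which is an arbitrarily small multiple of $n$ for large $M$. It suffices to bound the clipped, fully penalized criterion.

For a point of the ball, the set $\mathcal S=\{j:|b_j|>d_j\}$ has at most $R^2n^{4/5}$ elements. For a fixed such $\mathcal S$, and a fixed $\mathbf b'$ supported on it with $\|\mathbf b'\|\le R$, put
$$W(\mathcal S,\mathbf b')=\min_{\mathcal D,\ \mathbf b_{\mathcal S}=\mathbf 0}\Big[\sum_i\{\rho(Y_i^M-\mathbf x_i^{\rm T}\mathbf b'-u-\mathbf x_i^{\rm T}\mathbf b)-\rho(Y_i^M)\}+n^{1/2}\lambda\|\mathbf b\|_1\Big].$$
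The criterion on the ball is at least $\min_{\mathcal S,\mathbf b'}W(\mathcal S,\mathbf b')$.

*Expectation.* Replace $Y_i$ by $F^{-1}(\upsilon_i\mid t_i-\mathbf x_{i,\mathcal S}^{\rm T}\boldsymbol\beta_{\mathcal S})$. By (C1), this changes $EW$ by at most $CMn\|\boldsymbol\beta_{\mathcal S}\|=o(n)$. After the replacement, $W$ is a convex function of $\mathbf X\mathbf b'$. This vector has mean zero and is independent of everything else in $W$. Jensen's inequality gives, uniformly in $(\mathcal S,\mathbf b')$,
$$EW(\mathcal S,\mathbf b')\ge EW(\mathcal S,\mathbf 0)-o(n)\ge nEL_n-o(n)\ge nv_*-o(n).$$
The last step uses Lemma D.3 and $L_n\ge-M$.

*Concentration.* Let $W^K\le W$ be obtained by truncating each summand from above at $K$. Then
$$E(W-W^K)\le CE(n+\|\mathbf X\|^2)/K\le Cn/K.$$
Changing one observation changes $W^K$ by at most $K+M$. By the bounded differences inequality,
$$\Pr(W^K\le EW^K-\eta n)\le\exp\{-2\eta^2n/(K+M)^2\}.$$
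There are $\exp\{O(n^{4/5}\log n)\}$ choices of $\mathcal S$ and of $\mathbf b'$ in an $\eta$-net. Passing to the net costs at most $C\eta n$. A union bound, with $K$ large and $\eta$ small, completes the proof. $\square$

**Proof of Theorem 3.** Call a random $\boldsymbol\psi\in[\tau-1,\tau]^n$ *nearly optimal* if
$$\sum_i\psi_i=0,\qquad\max_{j>k}\Big|\sum_iX_{ij}\psi_i\Big|\le n^{1/2}\lambda,\qquad\sum_i\{\psi_iY_i-\rho(Y_i)\}\ge nv_*-o_p(n).$$
For such a vector, $\mathcal H\ge v_*-o_p(1)$ whenever $b_1=\cdots=b_k=0$. Hence
$$v_*+\epsilon\Gamma_n(\boldsymbol\psi)\le U_n(\epsilon)+o_p(1).$$
Apply Lemma D.3, let $M\to\infty$, and then let $\epsilon\to0$ from both sides. This gives $\Gamma_n(\boldsymbol\psi)\to_pEG(\Psi,Y,T)$. By truncation and (C1), we may also take $\phi=\ell_y$ and $\phi=\ell_t$. By Lemma D.1(iii), every nearly optimal vector satisfies (2.4) with limits $(\sigma^2,\kappa,\alpha)$.

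The midpoint of two nearly optimal vectors is nearly optimal. All three have squared norm $n\sigma^2+o_p(n)$, so the parallelogram law gives
$$\|\boldsymbol\psi-\boldsymbol\psi'\|^2=o_p(n). \tag{D.4}$$

Now delete any of the first $k$ covariates from (4.1), and perturb the responses by $o_p(n)$ in the $\ell_1$ norm. By linear programming duality, the rank scores of this problem satisfy the first two requirements above. By Lemma D.4, they satisfy the third. In particular the rank scores of (2.1) are stable. This proves that $(\sigma,\kappa,\alpha)$ is unique and, by Theorem 1, that $\widehat\sigma$ and $\widehat\kappa$ are consistent.

Fix nonzero $s_1,\ldots,s_k$, put $\theta_j=s_jn^{-1/2}$, and let $\mathbf X_j$ be the $j$th column of $\mathbf X$. Let $\boldsymbol\psi^{(j)}$ be the rank scores for the response $\mathbf Y-\theta_j\mathbf X_j$ with covariate $j$ deleted. As in (2.2),
$$\begin{aligned}n^{-1/2}\mathbf X_j^{\rm T}\boldsymbol\psi^{(j)}<\lambda_j{\rm sgn}(s_j)&\ \Rightarrow\ \widehat\beta_j\le\theta_j,\\ n^{-1/2}\mathbf X_j^{\rm T}\boldsymbol\psi^{(j)}>\lambda_j{\rm sgn}(s_j)&\ \Rightarrow\ \widehat\beta_j\ge\theta_j.\end{aligned} \tag{D.5}$$

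Let $\boldsymbol\psi^{(0)}$ be the rank scores for the response $\mathbf Y-\sum_{j\le k}\theta_j\mathbf X_j$ with all $k$ covariates deleted. Both $\boldsymbol\psi^{(j)}$ and $\boldsymbol\psi^{(0)}$ are functions of $\mathbf Y-\theta_j\mathbf X_j$ and of the columns other than $\mathbf X_j$. Conditioning on these, Lemma 1 and (D.4) give
$$\mathbf X_j^{\rm T}(\boldsymbol\psi^{(j)}-\boldsymbol\psi^{(0)})=o_p(n^{1/2}).$$

Apply the proof of (A.1) to linear combinations of the $\mathbf X_j^{\rm T}\boldsymbol\psi^{(0)}$, using the vector form of Lemma 1. We obtain
$$\big(n^{-1/2}\mathbf X_j^{\rm T}\boldsymbol\psi^{(j)}\big)_{j\le k}\to_d(\alpha\bar b_j-\kappa s_j+\sigma H_j)_{j\le k}.$$
By (D.5), the joint distribution function of $(n^{1/2}\widehat\beta_j)_{j\le k}$ at $(s_1,\ldots,s_k)$ converges to
$$\prod_{j\le k}\Pr\{\alpha\bar b_j+\sigma H_j\le\kappa s_j+\lambda_j{\rm sgn}(s_j)\}.$$
This is the distribution function of the stated limit. $\square$
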